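\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\refine}{\textsc{Refine}}
\newcommand{\findtest}{\textsc{FindTest}}

\begin{document}

\title{Recovering recurrent block models: polynomial-time algorithms and
nearly matching low-degree lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Recovering recurrent block models}
\institute{}
\maketitle

\begin{abstract}
A recurrent block model describes a temporal network with $R$ groups of nodes,
$K$ time segments, and $H$ levels of Poisson rates shared by the segments.
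Fitting the model is \textbf{NP}-hard. We ask how many edges an efficient
algorithm needs when the network is in fact generated by the model. We treat
every fixed model with positive rates and distinct groups, letting $K$ and the
number of nodes $n$ grow. A colour refinement of the rates assigns to the model
an \emph{order} $q \in \{1, \ldots, H, \infty\}$. Let
\[
  m^* = \min\bigl\{\max\{n,\; n^{1/q}K^{1-1/q}\},\; n\sqrt{K}\bigr\},
\]
with $m^* = n\sqrt{K}$ if $q = \infty$. Given $\omega(m^*)$ edges and the order,
a polynomial-time algorithm classifies all but $o(n)$ nodes correctly with high
probability, without knowing the rates or the segmentation. Given $o(m^*/D^4)$
edges, with random groups and levels, no polynomial of degree $D$ in the edge
counts can tell with vanishing error whether two nodes share a group. If
computation is unlimited, the threshold is the same expression with $q$ replaced
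by $\min\{q, 2\}$. Every order occurs, so the models form an infinite hierarchy.
Low-degree estimators need polynomially more data than is statistically
necessary, for some $K$, whenever $q \geq 3$, while for $q \leq 2$ polynomial
time reaches the statistical threshold.
\end{abstract}

\section{Introduction}

Networks with timestamped edges often return to states they have been in before.
Wickrama Arachchi and Tatti~\cite{source} proposed a model for this behaviour.
The nodes are divided into $R$ groups, the time line is cut into $K$ segments,
and each segment uses one of $H$ levels. Edges arrive at a rate determined by the
groups of their end points and by the current level. The authors proved that
maximizing the likelihood is \textbf{NP}-hard, gave a fast heuristic, and
observed that it finds the ground truth in synthetic data.

This leaves a basic question open: when can the ground truth be found
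efficiently? If the groups are visible in the graph obtained by dropping the
timestamps, this is a question about static block models. The model is needed
most when they are not. Then we need the levels to see the groups, and we may
need the groups to see the levels.

One such case is understood. Lei, Zhang, and Zhu~\cite{lzz} studied a multilayer
network with two groups, where each layer is either assortative or disassortative
and the two kinds cancel. With $n$ nodes and $K$ layers, they showed that tests
based on low-degree polynomials need about $n\sqrt{K}$ edges. A spectral method
of Lei and Lin~\cite{leilin} works with about that many.

In this paper we answer the question, in the same sense, for all fixed models
with positive rates and for all $K$. The answer is a hierarchy of thresholds
between $n$ and $n\sqrt{K}$, and the place of a model in it is given by one
number, which we call the order.

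The reason is roughly as follows. Edges that arrive almost simultaneously share a
level, even though we do not know which one. Call $r$ such edges an $r$-burst.
Suppose that we already know a coarse division of the nodes. Then $r-1$ edges of
a burst give a hint about the level, and the hint may make the remaining edge
informative about a finer division. The finer division gives better hints, and so
on. The order $q$ is the smallest burst size for which this process separates all
groups. A network with $m \leq K$ edges has about $K(m/K)^q$ bursts of that size,
and we need more of them than there are nodes. This gives the threshold
$n^{1/q}K^{1-1/q}$. Recurrence limits the hierarchy: with $H$ levels, bursts of
more than $H$ edges give no new hints. If the process stalls for every burst size,
the threshold is $n\sqrt{K}$.

In summary, we give a polynomial-time algorithm that finds all but $o(n)$ of the
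group memberships above these thresholds. We prove that estimators of degree $D$
fail on random instances once we are below the thresholds by a factor
$\omega(D^4)$. We also find the threshold for unlimited computation. The
low-degree bound is unconditional, but it concerns a restricted class of
estimators. Such bounds are a standard form of evidence for computational
hardness~\cite{kwb,sw}; they do not rule out all polynomial-time algorithms.

Section~\ref{sec:prel} defines the model and the problem.
Section~\ref{sec:order} introduces the order and states the main theorem. The
algorithm is in Section~\ref{sec:algorithm} and the lower bounds are in
Section~\ref{sec:lower}. We discuss earlier work in Section~\ref{sec:related} and
close with Section~\ref{sec:conclusions}. All proofs are in the Appendix.

\section{Preliminary notation and problem definition}\label{sec:prel}

A \emph{model} with $R \geq 2$ groups and $H \geq 1$ levels consists of group
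proportions $p_1, \ldots, p_R$, level durations $\tau_1, \ldots, \tau_H$, and
rates $\Lambda = \{\lambda_{ijh}\}$ with $\lambda_{ijh} = \lambda_{jih}$. All
these numbers are positive, and $p$ and $\tau$ sum to $1$. We assume that the
groups are \emph{distinct}: for $i \neq i'$ there are $j$ and $h$ with
$\lambda_{ijh} \neq \lambda_{i'jh}$.

The model is fixed while $n \to \infty$, and hidden constants may depend on it.
The number of segments $K$ and the density parameter $m$ are arbitrary functions
of $n$. \emph{With high probability} means with probability $1 - o(1)$.

An \emph{instance} consists of a group assignment $\sigma : V \to [R]$ on the
nodes $V = [n]$, a segmentation of $[0,1]$ into intervals $T_1, \ldots, T_K$, and
a level mapping $g : [K] \to [H]$. We write $P_i = \sigma^{-1}(i)$. We require
only that $\abs{P_i}/n \to p_i$ and that the total length of the segments with
level $h$ tends to $\tau_h$. Each pair $\{u,v\}$ of distinct nodes produces edges
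by an independent Poisson process, whose rate during $T_k$ is
\[
  \frac{m}{n^2}\,\lambda_{\sigma(u)\sigma(v)g(k)}\quad.
\]
This is the $(K,H,R)$ model of~\cite{source}, scaled so that the expected number
of edges is $\Theta(m)$.

\begin{problem}[Recovery]\label{prob:rec}
Given the timestamped edges and the numbers $m$, $K$, and $R$, find a partition of
$V$ that with high probability agrees with $P_1, \ldots, P_R$ on all but $o(n)$
nodes, up to the names of the groups.
\end{problem}

We also need to speak of partial solutions. Let $\cA$ be a partition of $[R]$. We
call its parts \emph{classes}, and we call $\cA$ \emph{discrete} if every class is
a singleton. To \emph{recover $\cA$} means to solve Problem~\ref{prob:rec} with the
sets $\bigcup_{i \in A} P_i$, $A \in \cA$, in place of the groups. We write $p_A$
for the distribution $p$ conditioned on $A$. Running times are measured in $n$ and
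the number of edges, with arithmetic on timestamps at unit cost.

For lower bounds we use the \emph{random instance}. Its segments have length
$1/K$, and all $\sigma(u) \sim p$ and $g(k) \sim \tau$ are independent. If
$K \to \infty$, it meets our requirements with high probability. Let $X_{uvk}$ be
the number of edges between $u$ and $v$ in $T_k$. These counts are a sufficient
statistic. An \emph{estimator} is a function $f$ of the counts, and it has
\emph{degree $D$} if it is a polynomial of degree at most $D$, where
$D = D(n) \geq 1$. Its task is to estimate
\[
  x = \mathbf{1}[\sigma(1) = \sigma(2)]\quad.
\]
By permuting the nodes at random, any solution to Problem~\ref{prob:rec} gives an
estimator with $\E(f-x)^2 = o(1)$.

Given $\cA$, let $a(u)$ be the class containing $\sigma(u)$. We say that a family
of estimators is \emph{blind within $\cA$} if
\[
  \E(f - x)^2 \geq \E \Var(x \mid a) - o(1)
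\]
uniformly over the family, even when $f$ is selected after seeing $a(u)$ for all
$u$. In words, the edges add nothing to what the classes already say about $x$. If
$\cA$ is not discrete, then $\E\Var(x \mid a)$ is a positive constant, and we say
that the estimators \emph{fail}.

\section{Order of a model}\label{sec:order}

We view $\lambda_{ij} = (\lambda_{ij1}, \ldots, \lambda_{ijH})$ as a function of
the level, and use the inner product
$\ip{\varphi}{\psi} = \sum_h \tau_h \varphi_h \psi_h$. For classes $A$ and $B$ of a
partition $\cA$, let
\[
  \lambda_{iB} = \sum_{j \in B} p_B(j)\lambda_{ij}
  \quad\text{and}\quad
  \lambda_{AB} = \sum_{i \in A} p_A(i)\lambda_{iB}\quad.
\]
The \emph{class rates} $\lambda_{AB}$ are the rates seen by an observer who knows
only the classes. Let $L_r(\cA) \subseteq \mathbb{R}^H$ be the span of the
pointwise products of at most $r$ class rates, with repetition allowed. In
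particular, $L_0(\cA)$ consists of the constants.

\begin{definition}\label{def:stable}
Let $r \geq 1$. A partition $\cA$ is \emph{$r$-stable} if any two groups $i$ and
$i'$ in the same class satisfy
\begin{enumerate}
\item[\textup{(S1)}] $\ip{\lambda_{ij} - \lambda_{i'j}}{\varphi} = 0$ for all
$j \in [R]$ and $\varphi \in L_{r-1}(\cA)$, and
\item[\textup{(S2)}] if $r \geq 2$, then $\lambda_{iB} = \lambda_{i'B}$ for all
$B \in \cA$.
\end{enumerate}
It is \emph{$\infty$-stable} if it is $r$-stable for every $r$. The \emph{order}
$q$ of the model is the least $r$ for which only the discrete partition is
$r$-stable. If there is no such $r$, then $q = \infty$.
\end{definition}

The order is easy to compute. As in colour refinement of graphs, we start with one
class and keep separating the groups that violate (S1) or (S2).

\begin{proposition}\label{prop:order}
For every $r$ there is an $r$-stable partition $\cA_r$ that is refined by all
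$r$-stable partitions. It can be computed with a number of arithmetic operations
polynomial in $R$ and $H$. The partition $\cA_H$ is $\infty$-stable, and hence
$q \in \{1, \ldots, H, \infty\}$. For every $H$ there is a model with two groups,
$H$ levels, and order $H$. There is also a model with two groups, two levels, and
order $\infty$.
\end{proposition}

\begin{example}
Take four equal groups $(y,z) \in \{\pm 1\}^2$ and two equally long levels. Let the
rate between $(y,z)$ and $(y',z')$ be
\[
  4 + \bigl(1 + (-1)^h\bigr) yy' + (-1)^h zz'\quad.
\]
All groups have the same expected degree at all times, and the time average shows
only $y$. Once the groups are split by $y$, the class rates distinguish the two
levels, so $L_1 = \mathbb{R}^2$ and (S1) splits the groups by $z$ as well. The order
is $2$.
\end{example}

Define
\[
  m_r = \max\{n,\; n^{1/r}K^{1-1/r}\}
  \quad\text{and}\quad
  m^* = \min\{m_q,\; n\sqrt{K}\},
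\]
with the convention $m_\infty = \infty$. We can now state our main result.

\begin{theorem}\label{thm:main}
Fix a model with positive rates and distinct groups, and let $q$ be its order.
\begin{enumerate}
\item[\textup{(i)}] If $m/m^* \to \infty$, then a randomized polynomial-time
algorithm that is given $q$ solves Problem~\ref{prob:rec} on every instance.
\item[\textup{(ii)}] If $D^4 m/m^* \to 0$, then the estimators of degree $D$ fail on
the random instance.
\item[\textup{(iii)}] Let $q' = \min\{q,2\}$. If $m/m_{q'} \to \infty$, then
Problem~\ref{prob:rec} can be solved on every instance when time is unlimited. If
$m/m_{q'} \to 0$, then all estimators fail on the random instance.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\caption{The thresholds of Theorem~\ref{thm:main}, up to constant factors. The
middle column is achieved in polynomial time, and is needed by estimators of degree
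$D$ up to a factor $D^4$.}
\label{tab:main}
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}lll}
\toprule
Order & Threshold $m^*$ & Unlimited time \\
\midrule
$1$ & $n$ & $n$ \\
$2$ & $n + \sqrt{nK}$ & $n + \sqrt{nK}$ \\
$3 \leq q \leq H$ & $\min\{n + n^{1/q}K^{1-1/q},\, n\sqrt{K}\}$ & $n + \sqrt{nK}$ \\
$\infty$ & $n\sqrt{K}$ & $n + \sqrt{nK}$ \\
\bottomrule
\end{tabular*}
\end{table}

Table~\ref{tab:main} lists the cases. Let $K = n^\alpha$. The two thresholds differ
by a power of $n$ when $q \geq 3$ and $\alpha > 1$, and when $q = \infty$ and
$\alpha > 0$. If $m \leq m^* n^{-\epsilon}$, then part~(ii) applies even to
$D = n^{\epsilon/5}$.

The proof also tells what can be learned below $m^*$. The partition $\cA_r$ can be
recovered above $m_r$ (Proposition~\ref{prop:recover}), and low-degree estimators
remain blind within it until $m$ approaches $\min\{m_{r+1}, n\sqrt{K}\}$
(Propositions~\ref{prop:info} and~\ref{prop:low}).

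\section{Polynomial-time algorithm for recovering the model}\label{sec:algorithm}

The algorithm does not know $\Lambda$, so it cannot imitate the refinement of
Section~\ref{sec:order} step by step. Instead it splits the nodes as long as the
data offers a split, and we show that it can run out of splits only at a stable
partition. The segmentation is not estimated until the groups are known.

\subsection{Collecting bursts}

Orient every edge by a fair coin, and cut $[0,1]$ into $N$ bins of equal length. An
\emph{$s$-burst} is a bin with exactly $s$ edges. We list these edges in random
order and record the $2s$-tuple of their end points. A \emph{wedge} is a node that
has exactly two outgoing edges in a bin. We record the pair of their heads, again in
random order.

A \emph{sample} of arity $w$ is a multiset of $w$-tuples of nodes, and the $w$
positions are its \emph{slots}. A \emph{box} is a set
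$U = U_1 \times \cdots \times U_w$ with sides $U_s \subseteq V$. Let $\hat\nu(U)$ be
the fraction of the sample that lies in $U$. A \emph{kernel} is a fixed function
$W : [R]^w \to (0,\infty)$, scaled to have mean $1$ when its arguments are drawn
independently from $p$. We set
\[
  \nu(U) = n^{-w}\sum_{u \in U} W(\sigma(u_1), \ldots, \sigma(u_w)),
\]
and say that the sample \emph{follows} $W$ if $\abs{\hat\nu(U) - \nu(U)} = o(1)$
uniformly over all boxes. Our kernels are
\begin{align*}
  W_s(i_1, j_1, \ldots, i_s, j_s) &\propto
     \sum_h \tau_h \lambda_{i_1j_1h}\cdots\lambda_{i_sj_sh}, \\
  W_\wedge(i,i') &\propto \sum_j p_j \ip{\lambda_{ij}}{\lambda_{i'j}}\quad.
\end{align*}

\begin{proposition}\label{prop:sample}
Fix a finite $r$. If $m/m_r \to \infty$, then we can choose $N$ from $n$, $m$, $K$,
and $r$ so that, with high probability, the $s$-bursts follow $W_s$ for every
$s \leq r$. If $m/(n\sqrt{K}) \to \infty$, then we can choose $N$ from $n$, $m$, and
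$K$ so that, with high probability, the wedges follow $W_\wedge$.
\end{proposition}

Since the guarantee holds for all boxes at once, the algorithm may reuse the same
samples adaptively.

\subsection{Finding groups}

Assume that we have a fixed number of samples, each following its own kernel. Let
$\cC$ be a partition of $V$, whose parts we call \emph{cells}. We obtain
$\hat\nu_\cC$ from $\hat\nu$ by spreading the mass of each product of $w$ cells
uniformly over that product, and we define $\nu_\cC$ in the same way.

A \emph{$c$-test} is a box in which $c$ sides, the \emph{free} sides, are arbitrary
and the other sides are unions of cells. We use this notion only when every arity is
at least $c$. The \emph{$c$-defect} of $\cC$ is the maximum of
$\abs{\hat\nu(U) - \hat\nu_\cC(U)}$ over all samples and all $c$-tests $U$.

The $2$-defect can be approximated. Fix the sample, the two free slots, and the
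remaining sides. Then $\hat\nu(U) - \hat\nu_\cC(U)$ is the sum of a submatrix of an
explicit $n \times n$ matrix. Alon and Naor~\cite{an} gave a deterministic
polynomial-time algorithm that, for any real matrix, finds a submatrix whose sum has
at least $\gamma$ times the largest possible absolute value, where $\gamma > 0$ is an
absolute constant. The procedure $\findtest(\cC)$ runs this algorithm for every such
choice. It returns the best test $U$ found, together with its \emph{value}
$\abs{\hat\nu(U) - \hat\nu_\cC(U)}$. Algorithm~\ref{alg:refine} uses the tests first to
split the cells and then to merge them.

\begin{algorithm}[t]
\caption{$\refine(\text{samples}, k)$, partitions the nodes into at most $k$ sets}
\label{alg:refine}
$\cC \leftarrow \{V\}$\;
\For{$\lceil \frac14 \log_2\log_2 n \rceil$ rounds}{
  $U \leftarrow \findtest(\cC)$\;
  split every cell of $\cC$ by the two free sides of $U$\;
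}
\ForEach{$\cC'$ obtained by merging the cells of $\cC$ into at most $k$ sets}{
  $v[\cC'] \leftarrow$ the value of $\findtest(\cC')$\;
}
\Return the $\cC'$ with the smallest $v[\cC']$\;
\end{algorithm}

To describe the output, extend each kernel multilinearly, so that an argument may
also be a distribution on $[R]$. A partition $\cA$ of $[R]$ is \emph{$c$-flat} if the
following holds for every kernel: whenever we insert distributions $p_A$, $A \in \cA$,
into all but $c$ slots, the result depends on the remaining $c$ arguments only through
their classes. The \emph{impurity} of $\cC$ with respect to $\cA$ is the fraction of
nodes that we misclassify by assigning to each cell its most common class.

The next proposition is the heart of the analysis. Note that the cells may be arbitrary
mixtures of groups, and that their number is not bounded.

\begin{proposition}\label{prop:rigid}
Assume that the samples follow their kernels. Let $\cA^*$ be a $c$-flat partition that
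is refined by all $c$-flat partitions.
\begin{enumerate}
\item[\textup{(a)}] If $\cC$ has $c$-defect $o(1)$, then its impurity with respect to
$\cA^*$ is $o(1)$. If also $\abs{\cC} \leq \abs{\cA^*}$, then $\cC$ recovers $\cA^*$.
\item[\textup{(b)}] If $\abs{\cC} = \abs{\cA^*}$ and $\cC$ recovers $\cA^*$, then $\cC$
has $c$-defect $o(1)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:refine}
Under the assumptions of Proposition~\ref{prop:rigid} with $c = 2$, the algorithm
\refine{} with $k = \abs{\cA^*}$ recovers $\cA^*$ in polynomial time.
\end{proposition}

It remains to identify the flat partitions of our kernels.

\begin{proposition}\label{prop:flat}
A partition is $2$-flat for $W_1, \ldots, W_r$ if and only if it is $r$-stable. Only the
discrete partition is $2$-flat for $W_\wedge$, and only the discrete partition is
$4$-flat for $W_2$.
\end{proposition}

Together these statements give the upper bounds.

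\begin{proposition}\label{prop:recover}
The following hold on every instance.
\begin{enumerate}
\item[\textup{(a)}] If $r$ is fixed and $m/m_r \to \infty$, then $\cA_r$ can be
recovered in polynomial time, given $r$ and $\abs{\cA_r}$.
\item[\textup{(b)}] If $m/(n\sqrt{K}) \to \infty$, then the groups can be recovered in
polynomial time.
\item[\textup{(c)}] If $m/m_2 \to \infty$, then the groups can be recovered by
exhaustive search.
\end{enumerate}
\end{proposition}

\subsection{Finding segmentation and parameters}

The groups can be recoverable even when almost all segments are empty. If a typical
segment has many edges, the rest of the model follows from the groups.

\begin{proposition}\label{prop:seg}
Assume that the $H$ matrices $\Lambda_h = (\lambda_{ijh})_{ij}$ are distinct, and that
$m/(m^* + K) \to \infty$. Given $q$ and $H$, we can find in polynomial time, with high
probability, the groups of all but $o(n)$ nodes, all rates within $o(1)$, and at most $K$
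segments whose levels are correct outside a set of times of length $o(1)$. All this is up
to the names of the groups and the levels.
\end{proposition}

Since $m_r \leq \max\{n, K\}$ for finite $r$, any such model of finite order is recovered
in full from $\omega(n + K)$ edges.

\section{Lower bounds}\label{sec:lower}

Throughout this section we consider the random instance. The first two steps of the
hierarchy cannot be improved by any method.

\begin{proposition}\label{prop:info}
If $m/m_1 \to 0$, then all estimators are blind within every partition. If
$m/m_2 \to 0$, then all estimators are blind within every $1$-stable partition.
\end{proposition}

By Proposition~\ref{prop:recover}(c), any obstacle at the later steps must be
computational.

\begin{proposition}\label{prop:low}
Let $\cA$ be $r$-stable, where $2 \leq r \leq \infty$, and let
$m^\circ = \min\{m_{r+1}, n\sqrt{K}\}$. If $D^4 m/m^\circ \to 0$, then the estimators of
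degree $D$ are blind within $\cA$.
\end{proposition}

The proof explains why there are exactly two terms in the minimum. We write the rate of
each edge as a class rate plus a residual, and bound the gain of a polynomial by a sum of
joint cumulants. Stability makes a cumulant vanish unless every segment that it touches
contains either two residuals, or one residual and at least $r$ class rates. The first kind
of segment starts to contribute at $n\sqrt{K}$ edges, where wedges become useful. The second
starts to contribute at $m_{r+1}$ edges, where $(r+1)$-bursts become useful.

\section{Related work}\label{sec:related}

The model is due to Wickrama Arachchi and Tatti~\cite{source}. It combines the segmented
Poisson block model of Corneli et al.~\cite{corneli} with the recurrent sources of Gionis
and Mannila~\cite{gm}. Matias et al.~\cite{matias} studied Poisson block models with
nonparametric intensities. These papers do not determine how much data efficient recovery
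requires.

The closest results are on multilayer block models, where a layer plays the role of a segment
with known boundaries and the edges are Bernoulli variables. When all layers are assortative,
they can be aggregated~\cite{paul}. Lei and Lin~\cite{leilin} dropped this assumption by
summing bias-adjusted squares of the adjacency matrices, which needs $n\sqrt{K}$ edges up to
logarithmic factors. Our wedges are their statistic, and Proposition~\ref{prop:recover}(b)
is a variant of their result. Lei, Zhang, and Zhu~\cite{lzz} proved the corresponding
low-degree bound for testing, and found the statistical threshold, for one model with two
groups and two levels and with many edges per layer. In our terms their model has order
$\infty$. What is new here is the classification of all models, the intermediate thresholds
$m_3, m_4, \ldots$, and the algorithm that attains them. Our lower bound also applies directly
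to estimation. Layers of finitely many types were studied with tensor methods by Jing et
al.~\cite{jing}, who gave sufficient conditions for recovery. Sharp thresholds are known for
multilayer models with a small number of layers~\cite{gong}. The scale $\sqrt{nK}$ is familiar
from bipartite block models~\cite{fp}.

The splitting loop of \refine{} is the weak regularity argument of Frieze and
Kannan~\cite{fk}, run with the algorithm of Alon and Naor~\cite{an}. Coja-Oghlan et
al.~\cite{ccf} developed this argument for sparse matrices. We restrict the tests to two free
sides and characterize what such tests can find. The definition of the order borrows from
colour refinement~\cite{wl}. It is also related to two ideas from other areas. Feldman et
al.~\cite{fpv} measure the difficulty of a planted constraint satisfaction problem by its
smallest informative marginal, and Abbe et al.~\cite{abbe} show how features that have been
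learned make further features learnable.

Bounding low-degree estimators with cumulants is the method of Schramm and Wein~\cite{sw}, which
Luo and Gao~\cite{luo} applied to static block models. Lemma~\ref{lem:cumulant} in the Appendix
is a Poisson version of their inequality.

\section{Concluding remarks}\label{sec:conclusions}

We showed that, for a fixed recurrent block model with positive rates and distinct groups, one
number governs how many edges are needed to find the groups. Above the resulting threshold a
polynomial-time algorithm succeeds. A factor $\omega(D^4)$ below it, estimators of degree $D$
fail on random instances.

The results are asymptotic. The error of \refine{} is only shown to vanish slowly, and we have not
evaluated the algorithm experimentally. An order above $1$ requires that some groups have exactly
the same time-averaged rates. It would be useful to describe the transition between orders when
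these rates are only nearly equal, and to let $R$ and $H$ grow. It is also open whether the
intermediate lower bounds can be extended to all polynomial-time algorithms under a standard
hardness assumption, and how close the heuristic of~\cite{source} comes to the thresholds.

\appendix
\section{Proofs}

We begin with two consequences of stability. Let $\cA$ be $r$-stable. For $i \in A$ and $j \in B$
define the \emph{residual} $d_{ij} = \lambda_{ij} - \lambda_{AB}$. Let $\varphi \in L_{r-1}(\cA)$.
By (S1) and the symmetry of $\Lambda$, the number $\ip{\lambda_{ij}}{\varphi}$ is the same for all
$i \in A$ and $j \in B$, so it equals its average $\ip{\lambda_{AB}}{\varphi}$. Hence
\begin{equation}\label{eq:res1}
  \ip{d_{ij}}{\varphi} = 0 \quad\text{for all } \varphi \in L_{r-1}(\cA)\quad.
\end{equation}
If $r \geq 2$, then (S2) gives $\lambda_{iB} = \lambda_{AB}$, that is,
\begin{equation}\label{eq:res2}
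  \sum_{j \in B} p_B(j)\, d_{ij} = 0 \quad\text{for all } i \in [R] \text{ and } B \in \cA\quad.
\end{equation}

\begin{proof}[of Proposition~\ref{prop:order}]
The \emph{signature} of a group $i$ with respect to $\cA$ lists the orthogonal projections of
$\lambda_{i1}, \ldots, \lambda_{iR}$ onto $L_{r-1}(\cA)$ and, if $r \geq 2$, the vectors
$\lambda_{iB}$, $B \in \cA$. A partition is $r$-stable exactly when the signature is constant on
each class. Start with a single class and split the classes by signature until nothing changes.
This takes at most $R$ rounds and ends in an $r$-stable partition $\cA_r$.

Suppose that an $r$-stable partition $\cA'$ refines the current partition $\cA$. The class rates of
$\cA$ are linear combinations of those of $\cA'$, so $L_{r-1}(\cA) \subseteq L_{r-1}(\cA')$.
Similarly, $\lambda_{iB}$ is a combination of the $\lambda_{iB'}$, $B' \in \cA'$, with coefficients
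that do not depend on $i$. So groups in the same class of $\cA'$ have equal signatures with respect
to $\cA$, and the round does not separate them. By induction, $\cA'$ refines $\cA_r$.

The space $L_{s+1}(\cA)$ is spanned by $L_s(\cA)$ and its products with the class rates. Thus bases
can be computed by Gaussian elimination, and the chain $L_0 \subseteq L_1 \subseteq \cdots$ is
constant after its first equality. The dimensions lie between $1$ and $H$, so $L_s = L_{H-1}$ for all
$s \geq H-1$. If $H \geq 2$, every $H$-stable partition is therefore $\infty$-stable. If $H = 1$, then
$\cA_1$ is discrete because the groups are distinct, and the discrete partition is $\infty$-stable.

For the examples take $R = 2$ and $p = (1/2, 1/2)$. The only partition that is not discrete has a
single class. First let
\[
  \lambda_{ijh} = h + 1 + (-1)^{i+j+h}
  \quad\text{and}\quad
  \tau_h = 2^{1-H}\binom{H-1}{h-1}\quad.
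\]
The single class satisfies (S2), and its class rate is $h+1$. So $L_{r-1}$ consists of the polynomials
in $h$ of degree at most $r-1$, and (S1) asks that $(-1)^h$ be orthogonal to them. The sum
$\sum_h \tau_h (-1)^h \varphi_h$ is a non-zero multiple of the $(H-1)$th finite difference of $\varphi$.
It vanishes for polynomials of degree at most $H-2$ but not for $h^{H-1}$. The order is therefore $H$.

Next let $H = 2$, $\tau = (1/2,1/2)$, and $\lambda_{ijh} = 2 + (-1)^{i+j+h}$. The class rate is constant,
so every $L_r$ consists of the constants, and the single class is $\infty$-stable.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:sample}]
Write $\eta = m/(2N)$. After orientation, the numbers of edges from $u$ to $v \neq u$ in bin $b$ are
independent Poisson variables with means $\eta n^{-2}\lambda^b_{\sigma(u)\sigma(v)}$, where $\lambda^b$ is
the average rate matrix over the bin. All but at most $K$ bins lie inside one segment, and for these bins
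$\lambda^b$ is the matrix of the level of that segment.

For bursts, set
\[
  M = \max\{m, K\}, \qquad z = \frac{m^r}{nM^{r-1}}, \qquad N = \lceil Mz^{1/r} \rceil\quad.
\]
We have $z = \min\{m/n,\, m^r/(nK^{r-1})\} \to \infty$. Hence $\eta \to 0$, $K/N \to 0$, and
$N\eta^r/n = \Theta(z^{1/r}) \to \infty$. Fix $s \leq r$. Bin $b$ yields the tuple
$(u_1, v_1, \ldots, u_s, v_s)$, where $u_l \neq v_l$, with probability
\[
  \frac{e^{-\bigO(\eta)}}{s!}\prod_{l=1}^s \frac{\eta}{n^2}\lambda^b_{\sigma(u_l)\sigma(v_l)}\quad.
\]
Sum this over the bins and over a box $U$. The bins that meet several segments, and the tuples with
$u_l = v_l$ for some $l$, form vanishing fractions of all bins and all tuples. So the expected number of
bursts in $U$ is $S(\nu(U) + o(1))$ uniformly in $U$, where $S = \Theta(N\eta^s)$ does not depend on $U$.
Note that $S/n \to \infty$.

The number of bursts in $U$ is a sum of independent indicators, one for each bin, and its mean is
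$\bigO(S)$. Let $\epsilon = (n/S)^{1/3}$. By Bernstein's inequality, it deviates from its mean by more than
$\epsilon S$ with probability $\exp(-\Omega(\epsilon^2 S)) = \exp(-\omega(n))$. There are $2^{2sn}$ boxes, so
with high probability no box has such a deviation. The total number of bursts is then $S(1 + o(1))$, and
dividing by it proves the first claim.

For wedges, set $M = \max\{m/n, K\}$, $z = m^2/(n^2M)$, and $N = \lceil M\sqrt{z} \rceil$. Again
$z \to \infty$, so $\eta/n \to 0$ and $K/N \to 0$. A node $v$ and a bin $b$ yield the pair $(u,u')$, where
$u, u' \neq v$, with probability
\[
  \frac{e^{-\bigO(\eta/n)}}{2}\,\frac{\eta^2}{n^4}\,
  \lambda^b_{\sigma(v)\sigma(u)}\lambda^b_{\sigma(v)\sigma(u')},
\]
independently for different $(v,b)$. The expected number of wedges in $U$ is $S(\nu(U) + o(1))$, now with the
kernel $W_\wedge$ and $S = \Theta(N\eta^2/n) = \Theta(n\sqrt{z})$. The same union bound applies.\qed
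\end{proof}

In the next two proofs we may replace $\hat\nu$ with $\nu$. To see this, let $\xi = o(1)$ bound
$\abs{\hat\nu(U) - \nu(U)}$ over all boxes. We have
$\hat\nu_\cC(U) = \sum_u \hat\nu(\{u\})\prod_s y_s(u_s)$, where $y_s(v) \in [0,1]$ is the fraction of the cell of
$v$ that lies in $U_s$, and the same holds for $\nu$. The difference of the two expressions is linear in each
$y_s$, so its absolute value is largest for $0/1$-valued $y_s$, that is, for a box. Consequently,
\begin{equation}\label{eq:transfer}
  \bigl|(\hat\nu(U) - \hat\nu_\cC(U)) - (\nu(U) - \nu_\cC(U))\bigr| \leq 2\xi
  \quad\text{for all } \cC \text{ and } U\quad.
\end{equation}

\begin{proof}[of Proposition~\ref{prop:rigid}]
Let $\alpha(v)$ be the distribution of the groups in the cell of $v$. For $u \in V^w$ write
$\alpha(u) = (\alpha(u_1), \ldots, \alpha(u_w))$. For a set $J$ of slots, $W(i_J, \alpha_{-J})$ denotes the kernel with
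groups $i_s$ in the slots $s \in J$ and distributions $\alpha_s$ in the other slots. If $U$ is a test with free slots
$J$, then its other sides are unions of cells, and therefore
\begin{equation}\label{eq:identity}
  \nu(U) - \nu_\cC(U) = n^{-w}\sum_{u \in U}
  \bigl[W(\sigma(u)_J, \alpha(u)_{-J}) - W(\alpha(u))\bigr]\quad.
\end{equation}

We first prove (b). The distribution of the cell corresponding to $A$ tends to $p_A$. If all nodes of $u$ are in their
correct cells, the bracket in Eq.~\ref{eq:identity} is $o(1)$ by flatness. There are $o(n^w)$ other tuples, and the
bracket is bounded. Eq.~\ref{eq:transfer} completes the proof of (b).

To prove (a), assume that the impurity is at least $\epsilon > 0$ along a subsequence. Let $\pi_n$ be the law of
$\alpha(v)$ for a uniformly random node $v$. The simplex is compact, so along a further subsequence $\pi_n$ converges
weakly to a probability measure $\pi$. It satisfies
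\begin{equation}\label{eq:limit}
  \int \alpha \, d\pi = p
  \quad\text{and}\quad
  \int \Bigl(1 - \max_{A \in \cA^*}\sum_{i \in A}\alpha(i)\Bigr) d\pi \geq \epsilon\quad.
\end{equation}
Let $Q$ be the support of $\pi$. We claim that for every kernel, every set $J$ of $c$ slots, all
$\alpha_1, \ldots, \alpha_w \in Q$, and all groups $i_s$ with $\alpha_s(i_s) > 0$, $s \in J$, we have
\begin{equation}\label{eq:local}
  W(i_J, \alpha_{-J}) = W(\alpha_1, \ldots, \alpha_w)\quad.
\end{equation}
Suppose not. Let $O_s$ be a small open ball around $\alpha_s$. Let $U_s$ be the set of nodes $v$ with
$\alpha(v) \in O_s$, intersected with $P_{i_s}$ if $s \in J$. Then $U$ is a $c$-test, and Eq.~\ref{eq:identity} reads
\[
  \nu(U) - \nu_\cC(U) = \int_{O_1 \times \cdots \times O_w}
  \bigl[W(i_J, \beta_{-J}) - W(\beta)\bigr]\prod_{s \in J}\beta_s(i_s)\; d\pi_n^{\otimes w}(\beta)\quad.
\]
The integrand is continuous and is non-zero at $(\alpha_1, \ldots, \alpha_w)$. If the balls are small enough, it has a
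constant sign and is bounded away from zero. Moreover, $\liminf \pi_n(O_s) \geq \pi(O_s) > 0$. So the defect does not tend
to zero. This contradiction proves Eq.~\ref{eq:local}.

Call two groups adjacent if some $\alpha \in Q$ is positive on both, and let $\cA$ be the partition into connected
components. Each $\alpha \in Q$ is concentrated on one class. Let $Q_A$ be the set of those concentrated on $A$. By the first
part of Eq.~\ref{eq:limit}, the mean of $\pi$ conditioned on $Q_A$ is $p_A$. Average Eq.~\ref{eq:local} over
$\alpha_s \in Q_{A_s}$ for all $s \notin J$. By multilinearity,
\[
  W\bigl(i_J, (p_{A_s})_{s \notin J}\bigr) = W\bigl(\alpha_J, (p_{A_s})_{s \notin J}\bigr)
\]
whenever $\alpha_s \in Q$ and $\alpha_s(i_s) > 0$ for $s \in J$. Every group has positive mass under some member of $Q$, since
$p$ is positive. The right side does not involve $i_J$. So the left side does not change when we replace one $i_s$ with an
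adjacent group, and it depends only on the classes.

We have shown that $\cA$ is $c$-flat, so it refines $\cA^*$. Then every $\alpha \in Q$ is concentrated on one class of $\cA^*$,
contrary to the second part of Eq.~\ref{eq:limit}. Thus the impurity is $o(1)$.

Finally, each class has $\Theta(n)$ nodes, so it must be assigned to at least one cell. If $\abs{\cC} \leq \abs{\cA^*}$, the
assignment is a bijection, and $\cC$ recovers $\cA^*$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:refine}]
Let $\ell$ be the number of rounds. There are at most $4^\ell = \bigO(\sqrt{\log n})$ cells. So there are $n^{o(1)}$ unions of
cells and $n^{o(1)}$ ways to merge the cells, and the running time is polynomial.

For a kernel $W$, let $F(u) = W(\sigma(u))$ and $F_\cC(u) = W(\alpha(u))$, as functions on $V^w$ with the uniform probability
measure. Then $F_\cC$ is the orthogonal projection of $F$ onto the functions that are constant on products of cells. Define the
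energy of $\cC$ to be the sum of $\|F_\cC\|^2$ over the kernels. It is bounded by a constant and does not decrease under
refinement.

Consider a round that finds the test $U$ and refines $\cC$ to $\cC^+$. The box $U$ is a union of products of cells of $\cC^+$.
For the kernel of the test, the Cauchy--Schwarz inequality gives
\[
  (\nu(U) - \nu_\cC(U))^2 = (\nu_{\cC^+}(U) - \nu_\cC(U))^2
  \leq \|F_{\cC^+} - F_\cC\|^2 = \|F_{\cC^+}\|^2 - \|F_\cC\|^2\quad.
\]
So in some round $\abs{\nu(U) - \nu_\cC(U)} = \bigO(\ell^{-1/2})$. By Eq.~\ref{eq:transfer}, the $2$-defect in that round is at
most $(\bigO(\ell^{-1/2}) + 2\xi)/\gamma = o(1)$. By Proposition~\ref{prop:rigid}(a) the impurity is $o(1)$, and later splits do
not increase it.

Merging the final cells by their most common class gives a candidate that recovers $\cA^*$. By Proposition~\ref{prop:rigid}(b) its
value is $o(1)$. The returned partition has no larger value, so its $2$-defect is $o(1)$. It has at most $\abs{\cA^*}$ cells, and
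Proposition~\ref{prop:rigid}(a) shows that it recovers $\cA^*$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:flat}]
Consider $W_s$ with $s \leq r$, and insert class distributions into all but two slots. We ignore the normalizing constant. If the
two slots belong to the same edge, the result is $\ip{\lambda_{ij}}{\varphi}$, where $\varphi$ is an arbitrary product of $s-1$ class
rates. These numbers depend only on the classes of $i$ and $j$ if and only if (S1) holds.

If the slots belong to different edges, then $r \geq 2$, and the result is $\ip{\lambda_{iB}}{\lambda_{i'B'}\varphi}$, where $\varphi$
is a product of $s-2$ class rates. Under (S2) this depends only on classes. Conversely, assume flatness, and take $s = 2$ and $B' = B$.
For $i$ and $i'$ in the same class we obtain
\[
  \ip{\lambda_{iB}}{\lambda_{iB}} = \ip{\lambda_{iB}}{\lambda_{i'B}} = \ip{\lambda_{i'B}}{\lambda_{i'B}}\quad.
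\]
Hence $\|\lambda_{iB} - \lambda_{i'B}\|^2 = 0$, which is (S2).

The same calculation proves the other two claims. If $i$ and $i'$ share a class, then $2$-flatness for $W_\wedge$ gives
$\sum_j p_j\|\lambda_{ij} - \lambda_{i'j}\|^2 = 0$, and $4$-flatness for $W_2$ gives $\|\lambda_{ij} - \lambda_{i'j}\|^2 = 0$ for every $j$.
As the groups are distinct, $i = i'$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:recover}]
In each case, Proposition~\ref{prop:sample} provides samples that follow their kernels, and Proposition~\ref{prop:flat} identifies $\cA^*$.
For (a), run \refine{} on the bursts of sizes $1, \ldots, r$. Here $\cA^* = \cA_r$, and Proposition~\ref{prop:refine} applies. For (b), run
\refine{} on the wedges with $k = R$. For (c), use the $2$-bursts and return a partition with at most $R$ cells that minimizes the $4$-defect.
The minimum is $o(1)$ by Proposition~\ref{prop:rigid}(b), so the minimizer recovers the groups by Proposition~\ref{prop:rigid}(a).\qed
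\end{proof}

\begin{proof}[of Proposition~\ref{prop:seg}]
Split the edges by fair coins into two independent networks with parameter $m/2$. Recover the groups from the first, using
Proposition~\ref{prop:recover}(a) with $r = q$ if $m_q \leq n\sqrt{K}$ and Proposition~\ref{prop:recover}(b) otherwise. Condition on a successful
outcome.

Cut the time line into $N = \lceil\sqrt{mK}\rceil$ bins, so that $K/N \to 0$ and $N/m \to 0$. Let $h(b)$ be the level at the midpoint of bin $b$. For
each bin and each two estimated groups, count the edges of the second network, and divide by $m/(2n^2N)$ times the number of node pairs. This gives a
matrix $\hat\Lambda_b$. If the bin lies inside a segment, the entries estimate those of $\Lambda_{h(b)}$ with bias $o(1)$ and variance $\bigO(N/m)$. For the
at most $K$ other bins the mean squared error is $\bigO(1)$. By Markov's inequality, with high probability
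$\sum_b\|\hat\Lambda_b - \Lambda_{h(b)}\|_F^2 = o(N)$.

Cluster the matrices $\hat\Lambda_b$ with a polynomial-time constant-factor approximation for $H$-means~\cite{kanungo}, and let $Z_b$ be the centre assigned to
$b$. The cost is $o(N)$, so $\sum_b\|Z_b - \Lambda_{h(b)}\|_F^2 = o(N)$. Each level has $\Theta(N)$ bins, so each $\Lambda_h$ is within $o(1)$ of a centre. The
matrices are distinct and there are $H$ centres. Thus centres and levels correspond one to one, and all but $o(N)$ bins have the correct centre.

Finally, use dynamic programming over the bin, the number of runs, and the last label to find the labelling with at most $K$ runs that is closest to this one in
Hamming distance. The labelling $h(b)$ has at most $K$ runs, so the number of errors at most doubles.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:info}]
We show that, for every fixed $\sigma$, changing $\sigma(1)$ within its class changes the law of the counts $X$ by $o(1)$ in total variation. The same then holds for
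$\sigma(2)$. So the law of $(x, a, X)$ is within $o(1)$ of a law under which $x$ and $X$ are independent given $a$. Since we may clip $f$ to $[0,1]$, blindness follows.

If $m/n \to 0$, then node $1$ has no edges with high probability, and the law of the other edges does not depend on $\sigma(1)$. This proves the first claim, and also the
second claim for those $n$ with $K \leq n$.

Assume now that $K > n$, that $m^2/(nK) \to 0$, and that the partition is $1$-stable. Let $\mu = m/K$, which tends to zero. Consider one segment. Given its level, the expected
number of edges is $\bigO(\mu)$, and the expected number at node $1$ is $\bigO(\mu/n)$. We divide the non-empty outcomes into three kinds.
\begin{itemize}
\item There is an edge at node $1$ and at least one more edge. These outcomes have total probability $\bigO(\mu^2/n)$ both before and after the change.
\item There is no edge at node $1$. These outcomes have total probability $\bigO(\mu)$, and the probability of each changes by a factor $1 + \bigO(\mu/n)$.
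\item The only edge is $\{1,v\}$. This has probability $\mu n^{-2}\bigl(\sum_h\tau_h\lambda_{\sigma(1)\sigma(v)h} + \bigO(\mu)\bigr)$. By (S1) the sum does not change, so the total
change over all $v$ is $\bigO(\mu^2/n)$.
\end{itemize}
The probability of the empty outcome changes by at most the sum of the other changes. The distance for one segment is therefore $\bigO(\mu^2/n)$. Given $\sigma$, the segments are
independent, so the total distance is $\bigO(K\mu^2/n) = \bigO(m^2/(nK)) = o(1)$.\qed
\end{proof}

For Proposition~\ref{prop:low} we need joint cumulants. For bounded random variables,
\[
  \kappa(Z_0, \ldots, Z_t) = \sum_{\Pi}(-1)^{\abs{\Pi}-1}(\abs{\Pi}-1)!\prod_{S \in \Pi}\E\prod_{l \in S}Z_l,
\]
where $\Pi$ ranges over the partitions of $\{0, \ldots, t\}$. The cumulant is multilinear, and it has the following properties.
\begin{enumerate}
\item[(C1)] It vanishes if the variables split into two non-empty families that are independent of each other.
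\item[(C2)] It vanishes if, for some $l$, every product $\prod_{l' \in S}Z_{l'}$ with $l \in S$ has mean zero.
\item[(C3)] Its absolute value is at most $2^t\,t!\prod_l\|Z_l\|_\infty$.
\end{enumerate}
The first is standard and the second is immediate. For the third, $\sum_\Pi(\abs{\Pi}-1)!$ counts the ordered partitions whose first part contains $0$. Each of these arises by
writing $1, \ldots, t$ in some order after $0$ and cutting at some of the $t$ gaps.

\begin{lemma}\label{lem:cumulant}
Let $x$ and $y = (y_e)$ be finitely many bounded random variables with $y_e \geq y_0$ for a constant $y_0 > 0$. Given these, let the $X_e$ be independent Poisson variables with
means $y_e$. Every polynomial $f(X)$ of degree at most $D$ satisfies $\E(f-x)^2 \geq \Var(x) - \Gamma$, where
\[
  \Gamma = \sum_{t=1}^D\frac{1}{t!\,y_0^t}\sum_{e_1, \ldots, e_t}\kappa(x, y_{e_1}, \ldots, y_{e_t})^2\quad.
\]
\end{lemma}

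\begin{proof}
We use multi-indices $\beta$. Let $\kappa_\beta$ be the joint cumulant of $x$ and $\beta_e$ copies of each $y_e$, so that
$\Gamma = \sum_{1 \leq \abs{\beta} \leq D}\kappa_\beta^2/(\beta!\,y_0^{\abs{\beta}})$. The function $\phi(y) = \E[f \mid y]$ is a polynomial of degree at most $D$.

Fix $y$. The likelihood ratio of the means $y + s$ to the means $y$ is
\[
  \ell_s = \prod_e(1 + s_e/y_e)^{X_e}\exp(-s_e) = \sum_\beta\frac{s^\beta}{\beta!}C_\beta(X),
\]
where the last equality defines $C_\beta$. We have $\E[\ell_s\ell_{s'} \mid y] = \exp(\sum_e s_es'_e/y_e)$ and $\E[f\ell_s \mid y] = \phi(y+s)$. Comparing coefficients shows that the
$C_\beta$ are orthogonal, that $\E[C_\beta^2 \mid y] = \beta!/y^\beta$, and that $\E[fC_\beta \mid y] = \partial^\beta\phi(y)$. As $C_0 = 1$, Bessel's inequality gives
$\Var(f \mid y) \geq \sum_{\beta \neq 0}y^\beta(\partial^\beta\phi(y))^2/\beta!$. Taking expectations and using Jensen's inequality,
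\begin{equation}\label{eq:var}
  \Var(f) \geq \sum_{\beta \neq 0}\frac{y_0^{\abs{\beta}}}{\beta!}\bigl(\E\,\partial^\beta\phi(y)\bigr)^2\quad.
\end{equation}

Differentiating $\log\E\exp(bx + s \cdot y)$ with respect to $b$ at $b = 0$ gives, for small $s$,
\[
  \E[x\exp(s \cdot y)] = \E[\exp(s \cdot y)]\sum_\beta\kappa_\beta s^\beta/\beta!\quad.
\]
Comparing coefficients yields $\E[x\psi(y)] = \sum_\beta\kappa_\beta\,\E[\partial^\beta\psi(y)]/\beta!$ for every monomial $\psi$, and hence for $\psi = \phi$. The term $\beta = 0$ is
$\E x\,\E f$, so
\[
  \Cov(x,f) = \sum_{1 \leq \abs{\beta} \leq D}\frac{\kappa_\beta}{\beta!}\,\E\,\partial^\beta\phi(y)\quad.
\]
By the Cauchy--Schwarz inequality and Eq.~\ref{eq:var}, $\Cov(x,f)^2 \leq \Gamma\Var(f)$. Therefore
$\E(f-x)^2 \geq \Var(f) - 2\sqrt{\Gamma\Var(f)} + \Var(x) \geq \Var(x) - \Gamma$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:low}]
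If $r$ is finite and $K \leq n$, then $m^\circ = n$ and Proposition~\ref{prop:info} applies. So assume that $K > n$ when $r$ is finite. Write $\theta = m/m^\circ$, $\mu = m/K$, and
$\mu_\circ = m^\circ/K$.

Condition on the classes $a$. The variables $\sigma(u) \sim p_{a(u)}$ and $g(k) \sim \tau$ remain independent. For $e = (\{u,v\},k)$, the count $X_e$ is Poisson with mean
\[
  y_e = \frac{\mu}{n^2}(M_e + F_e),
\]
where $M_e$ is the class rate $\lambda_{a(u)a(v)}$ and $F_e$ is the residual $d_{\sigma(u)\sigma(v)}$, both evaluated at the level $g(k)$. Note that $M_e$ depends only on $g(k)$. We apply
Lemma~\ref{lem:cumulant} with $y_0 = \mu n^{-2}\min\Lambda$, and show that $\Gamma = o(1)$ uniformly in the conditioning.

Assume first that $r$ is finite. Fix $e_1, \ldots, e_t$, with repetitions allowed. For $I \subseteq [t]$, let $\kappa_I$ be the joint cumulant of $x$, the variables $F_{e_l}$ with $l \in I$,
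and the variables $M_{e_l}$ with $l \notin I$. We call the indices in $I$ \emph{active} and the others \emph{passive}. By multilinearity,
\[
  \kappa(x, y_{e_1}, \ldots, y_{e_t})^2 \leq (\mu/n^2)^{2t}\,2^t\sum_I\kappa_I^2\quad.
\]
The cumulant $\kappa_I$ vanishes in each of the following cases.
\begin{enumerate}
\item A node $u \notin \{1,2\}$ is an end point of exactly one active index $l$. Then $\sigma(u)$ occurs only in $F_{e_l}$. Averaging over $\sigma(u)$ gives zero by Eq.~\ref{eq:res2}, so (C2)
applies.
\item A segment $k$ contains passive indices but no active index. Their variables depend only on $g(k)$, and no other variable does, so (C1) applies.
\item A segment $k$ contains exactly one active index $l$ and at most $r-1$ passive indices. In any product containing $F_{e_l}$, averaging over $g(k)$ gives the inner product of a residual and
a member of $L_{r-1}(\cA)$. This is zero by Eq.~\ref{eq:res1}, so (C2) applies.
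\end{enumerate}

We count the remaining terms by their \emph{pattern}. The pattern specifies $I$, which indices share a segment, and which end points of active indices are equal to each other, to node $1$, or to
node $2$. There are at most $2^t\,t^t\,(2t+2)^{2t}$ patterns. By the first case, the active indices use at most $\abs{I}$ nodes other than $1$ and $2$. Each passive index has at most $n^2$ choices of
end points, and each segment has at most $K$ choices. So the number of tuples $(e_1, \ldots, e_t)$ with a given pattern, multiplied by $(\mu/n^2)^t$, is at most
\begin{equation}\label{eq:weight}
  \prod_k K(\mu/n)^{b_k}\mu^{c_k} = \theta^t\prod_k K(\mu_\circ/n)^{b_k}\mu_\circ^{c_k}\quad.
\end{equation}
Here $k$ ranges over the segments in the pattern, and $b_k$ and $c_k$ are the numbers of active and passive indices in segment $k$.

We claim that every factor of the last product is at most $1$. From $m^\circ \leq n\sqrt{K}$ we get $\mu_\circ/n \leq K^{-1/2}$. From $m^\circ \leq m_{r+1}$ and $K > n$ we get
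$\mu_\circ^{r+1} \leq n/K \leq 1$. By the second and third cases, either $b_k \geq 2$, or $b_k = 1$ and $c_k \geq r$. If $b_k \geq 2$, the factor is at most $K^{1-b_k/2} \leq 1$. Otherwise it is at most
$K\mu_\circ^{r+1}/n \leq 1$. This proves the claim.

By (C3), $\abs{\kappa_I} \leq t!\,(2\max\Lambda)^t$. Altogether, for constants $C$ and $C'$ that depend only on the model,
\begin{equation}\label{eq:gamma}
  \Gamma \leq \sum_{t=1}^D\frac{C^t\,(t!)^2\,t^t\,(2t+2)^{2t}}{t!}\,\theta^t
  \leq \sum_{t=1}^D(C'D^4\theta)^t = o(1)\quad.
\end{equation}

Assume now that $r = \infty$, so that $m^\circ = n\sqrt{K}$. Here $\mu_\circ$ may be large, and we remove the passive indices by further conditioning. Call two levels equivalent if all class rates agree
on them. The space $\bigcup_s L_s(\cA)$ is the algebra generated by the class rates and the constants, so by polynomial interpolation it contains the indicator of every equivalence class. Condition also on
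the equivalence class of every $g(k)$. This preserves the independence of all $\sigma(u)$ and $g(k)$, and does not change the law of $x$.

Each $M_e$ is now a constant, so by (C1) only $I = [t]$ contributes. The first case above is unchanged. By Eq.~\ref{eq:res1} applied to the indicators, each residual has mean zero under the conditional law of
$g(k)$. So a segment with a single index makes the cumulant vanish. We are left with $b_k \geq 2$ and $c_k = 0$, and each factor in Eq.~\ref{eq:weight} is $K^{1-b_k/2} \leq 1$. Thus Eq.~\ref{eq:gamma} holds again.

In both cases, averaging the bound of Lemma~\ref{lem:cumulant} over the conditioning gives $\E(f-x)^2 \geq \E\Var(x \mid a) - o(1)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
For (i), if $m_q \leq n\sqrt{K}$, use Proposition~\ref{prop:recover}(a) with $r = q$, noting that $\cA_q$ is discrete. Otherwise use Proposition~\ref{prop:recover}(b). If the choice varies with $n$, apply the two
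statements to the two subsequences.

For (iii), the upper bound is Proposition~\ref{prop:recover}(a) if $q = 1$ and Proposition~\ref{prop:recover}(c) otherwise. The lower bound is Proposition~\ref{prop:info}, applied to the single class if $q = 1$ and to
$\cA_1$ otherwise. Neither partition is discrete.

For (ii), if $q \leq 2$, then $m^* = m_q$ and the claim follows from (iii). If $3 \leq q < \infty$, apply Proposition~\ref{prop:low} with $r = q-1$ to $\cA_{q-1}$, which is not discrete. If $q = \infty$, apply it with
$r = \infty$ to $\cA_H$, which is not discrete and is $\infty$-stable by Proposition~\ref{prop:order}.\qed
\end{proof}

\end{document}
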